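# How Much Can Adaptivity Buy in Mapping a Log-Gaussian Field?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot team that maps a log-Gaussian field under the mean-squared error criterion can profit from reacting to its measurements. This paper determines how large the profit can be. The field has a finite domain, a known distribution, and log-variance at most $\sigma^2$, and it is sampled without noise. We compare the variance reduction of the best $r$-stage policy with that of the best non-adaptive paths. The largest ratio, over all such fields and all motion constraints, is exactly the value of a one-dimensional stopping problem. Under strict adaptivity it is asymptotic to $e^{\sigma^2}$ as $\sigma\to\infty$ and is $1+\Theta(\sigma)$ as $\sigma\to0$. For fixed $r\ge2$ and $\sigma\to\infty$, it has the exact order $(e^{\sigma^2}/\sigma)^{\lambda_r}$, where $\lambda_r$ solves a continued-fraction equation and $\lambda_2=\sqrt3-1$. Up to a factor polynomial in $\sigma$, this order is attained by one freely moving robot on a stationary field. The ratio of the residual errors, in contrast, is unbounded for every $\sigma>0$.

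**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: stochastic processes, experimental design; I.2.9 [Robotics]

**General Terms:** Theory, Performance

**Keywords:** adaptivity gap, adaptive sampling, log-Gaussian process, multistage design, optimal stopping

## 1. INTRODUCTION

Adaptive exploration is expensive: the robots must analyze their samples in the field, share the results, and replan. A designer would therefore like to know in advance how much can be gained over paths fixed before launch, and how the gain depends on the number of replanning opportunities.

Low, Dolan, and Khosla [14] supplied a setting for this question, the *Multi-robot Adaptive Sampling Problem* (MASP). Their $j$-MASP commits to $j$ actions at a time, and so spans a spectrum from strictly adaptive to non-adaptive exploration. They showed that the spectrum collapses for a Gaussian process (GP), whereas for a log-Gaussian process ($\ell$GP) the rewards depend on the measurements. We ask *how wide the spectrum can be for an $\ell$GP*.

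Let $\Gamma_r$ be the largest ratio of optimal $r$-stage to optimal non-adaptive variance reduction, over all motion constraints and all finite $\ell$GPs of log-variance at most $\sigma^2$. We identify $\Gamma_r$ exactly with a stopping constant (Section 2). As $\sigma\to\infty$, we then prove (Sections 3 and 4)

$$\Gamma_\infty\sim e^{\sigma^2},\qquad \Gamma_r=\Theta\big((e^{\sigma^2}/\sigma)^{\lambda_r}\big)\quad\text{for fixed } r\ge2,$$

with $\lambda_2=\sqrt3-1\approx0.732$, $\lambda_3\approx0.903$, $\lambda_4\approx0.960$, and $1-\lambda_r=\Theta(2^{-r})$. In particular, the benefit of adaptivity has a bound that is independent of the map size, the team size, the horizon, and the correlation structure. Our extremal instances contain cells that must be mapped but cannot be reached. Section 5 shows that the exponents $\lambda_r$ persist on stationary fields where every cell can be sampled. To our knowledge, no worst-case ratio of this kind was previously known for an $\ell$GP. The closest work falls under four headings.

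**Instance-Specific vs. Worst-Case Bounds** The comparison in [14] is qualitative. Its sequel [15] bounds the advantage of adaptivity under an entropy criterion, through approximate problems that are solved for the instance at hand. Our bounds concern the mean-squared error and depend only on $\sigma$ and $r$.

**Unknown vs. Known Field Models** Adaptivity helps with a GP whose covariance must be learned [13, 16]. Here the model is known, and the whole benefit comes from the exponential transformation. For transformed GPs, [11] proves convergence rates of adaptive quadrature, which is a different question from comparison with the best fixed design.

**Independent vs. Correlated Outcomes** Adaptivity gaps were introduced in [6]. For monotone submodular rewards with independent outcomes and prefix-closed constraints, the gap is exactly 2 [4, 8]. MASP satisfies neither submodularity nor independence. We borrow from that literature the comparison with a random path of the adaptive policy. Running many copies of a policy to show that such a comparison is tight also appears in [5], for influence maximization.

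**Few vs. Many Stages** Limited adaptivity has been studied for path planning over finitely many hypotheses [17] and for active search [10]. Distilled sensing [9] discards unpromising locations in stages, as our extremal policies do. Wei and Hero [18] quantify the gain of two stages in estimating Bernoulli–Gaussian signals. Bartroff [3] studies Brownian motion sampled in stages under linear costs, whereas our stopping problem has exponential costs and rewards.

## 2. THE ADAPTIVITY GAP OF MASP

### 2.1 Terminology and Notation

Let $\mathcal X$ be a finite set of cells, and let $\{Z_x\}_{x\in\mathcal X}$ be jointly Gaussian with known mean and covariance, already conditioned on any prior data. The field is $Y_x=e^{Z_x}$. Throughout, $\operatorname{var}Z_x\le T=\sigma^2$ for all $x$. Put $\mu_x=\mathbb E Y_x$ and $w=\sum_x\mu_x^2$.

A *plan* is a sequence of $n$ joint actions of the team. Each action reveals $Z_x$ at a set of cells determined by the actions so far. An *instance* is a field together with an arbitrary finite set of feasible plans. This covers any team size, terrain, and motion budget.

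An *$r$-stage policy* executes a feasible plan in at most $r$ consecutive blocks. It chooses each block, including its length, from the data of the earlier blocks. The policies of $j$-MASP have $n/j$ stages, all of length $j$.

### 2.2 Problem Formulation

If a policy $\pi$ collects the data $D$, its *residual error* and *variance reduction* are

$$V(\pi)=\sum_x\mathbb E\operatorname{var}[Y_x\mid D],\qquad U(\pi)=\sum_x\mathbb E\big(\mathbb E[Y_x\mid D]-\mu_x\big)^2 .$$

These are the two objectives of [14], and they add up to $\sum_x\operatorname{var}Y_x$. Write $V^{(r)}$ and $U^{(r)}$ for their optimal values over $r$-stage policies, with $r=\infty$ denoting strict adaptivity. Randomization does not help, since the random seed can be fixed at a favorable value. The *adaptivity gap* is

$$\Gamma_r(T)=\sup U^{(r)}/U^{(1)},$$

where the supremum is over instances with $U^{(1)}>0$. Since every instance has a finite horizon, $\Gamma_\infty=\sup_r\Gamma_r$.

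We allow unequal blocks because equal blocks do not order the spectrum. Theorem 2.1 of [14] states that the optimal error of $j$-MASP increases with $j$. This is true when one block length divides the other, but not in general.

To see this, take $n=6$ and independent standard normals $\zeta,\zeta_+,\zeta_-$. Step 3 reveals $\zeta$, step 4 visits one of two cells with $Z_\pm=\pm\zeta+\zeta_\pm$, and the other steps reveal nothing new. Then 3-MASP chooses after seeing $\zeta$ and leaves the error $e(e-1)\mathbb Ee^{-2|\zeta|}$. In contrast, 2-MASP must choose beforehand and leaves the larger error $e(e-1)\mathbb Ee^{2\zeta}$.

### 2.3 Reformulation as a Stopping Problem

An *$r$-stage schedule* consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$ and random variables $\Delta_i,\xi_i$ such that:

- $\Delta_i\ge0$ is $\mathcal F_{i-1}$-measurable, and $\sum_{i=1}^r\Delta_i\le T$;
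- $\xi_i$ is $\mathcal F_i$-measurable, standard normal, and independent of $\mathcal F_{i-1}$.

A schedule can be viewed as a Brownian motion that is run for a chosen time, inspected, and run again. Put

$$M_i=\sqrt{\Delta_i}\,\xi_i,\quad \tau_i=\sum_{l\le i}\Delta_l,\quad B_i=\sum_{l\le i}M_l,\quad \Lambda_i=e^{2B_i-2\tau_i},$$

and write $\tau,B,\Lambda$ for $\tau_r,B_r,\Lambda_r$. The sequence $\Lambda_i$ is a martingale of mean one. Under the measure $\mathbb Q$ with density $\Lambda$, the conditional law of $M_i$ is $\mathcal N(2\Delta_i,\Delta_i)$. The *adaptive* and *non-adaptive values* of the schedule are

$$A=\mathbb E[\Lambda e^\tau]-1=\mathbb E_{\mathbb Q}[e^\tau-1],\qquad N=\mathbb E[e^\tau-1].$$

**THEOREM 2.1.** *Let $r$ be finite.*

*(a) For every instance and $r$-stage policy $\pi$, some $r$-stage schedule satisfies $U(\pi)=wA$ and $U^{(1)}\ge wN$.*

*(b) For every $r$-stage schedule and $\eta>0$, there is a one-robot instance with every $Z_x\sim\mathcal N(0,T)$ in which $0<U^{(1)}\le w(N+\eta)$, and in which some policy with $r$ equal blocks has $U(\pi)\ge w(A-\eta)$.*

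*Proof.* (a) Fix $x$. Given the data so far, $Z$ is Gaussian, with a covariance that depends only on the sampled locations. Hence the drop $\Delta_i$ in the posterior variance of $Z_x$ during block $i$ is known once that block is chosen. The change $M_i$ in the posterior mean is conditionally $\mathcal N(0,\Delta_i)$. This defines a schedule, with an auxiliary $\xi_i$ when $\Delta_i=0$. Call its values $A_x$ and $N_x$. The log-normal mean formula gives $\mathbb E[Y_x\mid D]=\mu_xe^{B-\tau/2}$, so

$$\mathbb E\big(\mathbb E[Y_x\mid D]-\mu_x\big)^2=\mu_x^2\big(\mathbb Ee^{2B-\tau}-1\big)=\mu_x^2A_x. \tag{1}$$

For a fixed plan $\mathcal P$, the total drop $\tau$ is a constant $s_x(\mathcal P)$, and (1) gives

$$U(\mathcal P)=\sum_x\mu_x^2\big(e^{s_x(\mathcal P)}-1\big). \tag{2}$$

Averaging (2) over the random plan that $\pi$ executes yields $\sum_x\mu_x^2N_x\le U^{(1)}$. Now mix the schedules by drawing $x$ at time 0 with probability $\mu_x^2/w$.

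(b) We build a field on which the non-adaptive reward is essentially linear in the number of samples. For an integer $K$, let

$$\varepsilon=(e^T-1)/K,\qquad t_m=\log(1+m\varepsilon)\quad(0\le m\le K).$$

The increments $t_m-t_{m-1}$ decrease in $m$ and are at most $\varepsilon$.

Take $L$ independent clusters. Each has $K$ *probe* cells with log-values $\sqrt T\zeta_m$, where the $\zeta_m$ are independent standard normals. Each also has $R$ *remote* cells with the common log-value $\sum_m\sqrt{t_m-t_{m-1}}\,\zeta_m$. Remote cells are out of range. The robot can move to any probe at unit cost or wait for free. Its budget is $b=\lfloor L(N+\eta/2)/\varepsilon\rfloor$, and $n=rb$. Here $w=e^TL(K+R)$.

Any $m$ probes of a cluster reduce the log-variance of its remote cells by at most $t_m$, and $e^{t_m}-1=m\varepsilon$. So (2) gives

$$U^{(1)}\le e^T\big(R\varepsilon b+LKe^T\big)\le w\big(N+\eta/2+Ke^T/R\big).$$

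The adaptive policy simulates the schedule independently in all clusters. At stage $i$, it draws $\Delta_i$ from its conditional law given the earlier $\Delta_l,\xi_l$, and rounds $\tau_i$ down to a point $\hat\tau_i$ of the grid $\{t_m\}$. It samples the probes with $\hat\tau_{i-1}<t_m\le\hat\tau_i$. It takes for $\xi_i$ the standardized sum of $\sqrt{t_m-t_{m-1}}\,\zeta_m$ over these probes, or a fresh normal if there are none. Each block is padded to length $b$ by waiting, and the policy halts if its next stage would exceed the budget.

Ignore the budget for a moment. Then $(\Delta_i,\xi_i)_i$ has the law of the given schedule. The posterior log-mean of a remote cell is $\hat B=\sum_i\sqrt{\hat\tau_i-\hat\tau_{i-1}}\,\xi_i$. The variable $e^{2\hat B-\hat\tau_r}$ is dominated by the square-integrable variable $\exp(2\sqrt T\sum_i|\xi_i|)$, so its mean tends to $A+1$ as $K\to\infty$.

A cluster uses $(e^{\hat\tau_r}-1)/\varepsilon\le K$ probes, with mean at most $N/\varepsilon$. By the law of large numbers, the probability of exceeding the budget tends to 0 as $L\to\infty$. By Cauchy–Schwarz, so does the contribution of that event to $\mathbb Ee^{2\hat B-\hat\tau_r}$. Apply (1) to the remote cells, and choose first $K$ and then $L$ and $R$ large. ∎

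**COROLLARY 2.2.** *For finite $r$,*

$$\Gamma_r(T)=\sup\frac{\mathbb E_{\mathbb Q}[e^\tau-1]}{\mathbb E[e^\tau-1]},$$

*where the supremum is over $r$-stage schedules with $N>0$. The gap is unchanged if only $j$-MASP policies with $n=rj$ are allowed.*

To interpret this, note that $\mathbb Q$ weights the field by $Y_x^2$, so it describes the world in which $x$ is a hotspot. An adaptive policy is credited with what it learns about $x$ in that world. A non-adaptive replay is credited with what the policy learns in a typical world.

**COROLLARY 2.3.** *For all $T,\delta>0$, some instance with every $Z_x\sim\mathcal N(0,T)$ has $V^{(2)}<\delta V^{(1)}$.*

*Proof.* Take $\Delta_1=T/2$, and take $\Delta_2=T/2$ unless $B_1<-a$, in which case $\Delta_2=0$. Then

$$e^T-1-A=(e^T-e^{T/2})\,\mathbb E[\Lambda_1;B_1<-a]\le e^{-2a}(e^T-1-N),$$

and $e^T-1-N>0$. In Theorem 2.1(b) we have $V=w(e^T-1)-U$. Choose $a$ large and then $\eta$ small. ∎

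So the two objectives of MASP have the same optimal policies, but only the variance reduction can have a finite gap.

## 3. STRICTLY ADAPTIVE EXPLORATION

The upper bounds here and in Section 4 apply Hölder's inequality to exponential martingales, a device familiar from the Novikov and Kazamaki criteria [12].

**THEOREM 3.1.** *For every $T=\sigma^2>0$,*

$$e^T-1\ \le\ \Gamma_\infty(T)\ \le\ \frac{(1+2/\sigma)(e^T-1)}{1-\exp\{-\sigma(\sigma+2)/(\sigma+1)\}}. \tag{3}$$

*Hence $\Gamma_\infty(T)\sim e^T$ as $T\to\infty$. As $\sigma\to0$, $\Gamma_r(T)=1+\Theta(\sigma)$ uniformly in $2\le r\le\infty$.*

*Proof.* Let $C>1$, $\alpha=1/(1+C)$, and $\kappa=C(C-1)/(C+1)$. Since $\kappa\alpha=(1-\alpha)(1-2\alpha)$,

$$e^{2\alpha B-2\alpha^2\tau}=(\Lambda e^{-\kappa\tau})^\alpha(e^\tau)^{1-\alpha}.$$

The left side has mean one. Hölder's inequality therefore gives $\mathbb E_{\mathbb Q}e^{-\kappa\tau}\ge(1+N)^{-C}\ge1-CN$. By convexity and concavity, for $0\le t\le T$,

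$$\frac{e^t-1}{e^T-1}\le\frac tT\le\frac{1-e^{-\kappa t}}{1-e^{-\kappa T}}.$$

So $A\le CN(e^T-1)/(1-e^{-\kappa T})$. Taking $C=1+2/\sigma$ proves the upper bound.

For the lower bound, let $\beta_t$ be a standard Brownian motion, fix $\delta>0$, and let $\rho$ be the first time at which $\beta_t=3t/2-\delta$. This time is almost surely finite, and the martingale $e^{\beta_t-t/2}$ then equals $e^{\rho-\delta}$. Fatou's lemma gives $\mathbb Ee^\rho\le e^\delta$. If $\beta$ is given drift 2, then $\beta_t-3t/2$ has drift $1/2$, so $\rho=\infty$ with probability $1-e^{-\delta}$.

Rounding $\min(\rho,T)$ up to a multiple of $T/r$ defines an $r$-stage schedule. Letting $r\to\infty$, we obtain

$$\Gamma_\infty(T)\ge\frac{(e^T-1)(1-e^{-\delta})}{e^\delta-1}=(e^T-1)e^{-\delta}.$$

Now let $\delta\to0$.

As $\sigma\to0$, the right side of (3) is $1+2\sigma+O(\sigma^2)$. The schedule of Corollary 2.3 with $a=0$ has $N=\Theta(\sigma^2)$ and

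$$A-N=(e^T-e^{T/2})\big(\Phi(\sqrt2\,\sigma)-\tfrac12\big)=\Theta(\sigma^3),$$

where $\Phi$ is the standard normal distribution function. ∎

The quantity $e^T-1$ is the squared coefficient of variation of a cell with log-variance $T$. For strongly skewed fields, it is thus asymptotically the largest factor that adaptivity can gain.

## 4. PARTIALLY ADAPTIVE EXPLORATION

### 4.1 The Exponents

Define the continued fractions

$$p_0(\lambda)=0,\qquad p_l(\lambda)=\frac{2}{2+\lambda-p_{l-1}(\lambda)}. \tag{4}$$

**LEMMA 4.1.** *There are numbers $0=\lambda_1<\lambda_2<\dots<1$ with the following properties for each $r\ge2$. On $[\lambda_{r-1},1]$, we have $p_0<\dots<p_{r-1}\le1$ and $p_{r-2}\le\lambda_{r-1}$, and $\lambda_r$ is the only solution of $p_{r-1}(\lambda)=\lambda$. Moreover,*

$$\frac1{2(2^r-1)}\le1-\lambda_r\le\frac1{2^r-1}. \tag{5}$$

*Proof.* We use induction on $r$, and prove also that $-1\le p_l'\le0$ on this interval for $l<r$. There, $p_{r-2}(\lambda)\le p_{r-2}(\lambda_{r-1})=\lambda_{r-1}\le\lambda$. So $0<p_{r-1}\le1$, with $p_{r-1}(\lambda_{r-1})=1$, and

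$$p_{r-1}'=-\tfrac12p_{r-1}^2(1-p_{r-2}')\in[-1,0).$$

The $p_l$ increase with $l$ because $p_1>p_0$ and the map in (4) is increasing in $p_{l-1}$. Iterating (4) gives $p_{r-1}(1)=1-1/(2^r-1)$. Thus $\lambda_r$ exists and is unique. The derivative bound gives $0\le\lambda_r-p_{r-1}(1)\le1-\lambda_r$, which is (5). ∎

For example, $\lambda_2$ solves $\lambda^2+2\lambda=2$, and $\lambda_3$ solves $\lambda^3+4\lambda^2=4$.

### 4.2 A Bound for Every Variance

**LEMMA 4.2.** *Let $0=p_0<p_1<\dots<p_r=1$ be arbitrary numbers. Put $c_l=p_{l-1}+2/p_l-2$ for $l<r$, and $c_r=p_{r-1}$. Every $r$-stage schedule satisfies*

$$\mathbb E\Big[\Lambda\exp\Big(\tau-\sum_lc_l\Delta_l\Big)\Big]\le\mathbb Ee^\tau .$$

*Proof.* Let

$$\psi_l=\exp\big(2M_l/p_l-2\Delta_l/p_l^2\big),\qquad W_i=e^{\tau_i}\prod_{l=i}^{r-1}\psi_l .$$

Each $\psi_l$ has conditional mean one given $\mathcal F_{l-1}$, and $\tau_i$ is $\mathcal F_{i-1}$-measurable. Hence $\mathbb EW_i=\mathbb Ee^{\tau_i}\le\mathbb Ee^\tau$. In the following product, $e^{\Delta_l}$ has total exponent $1-p_{l-1}$ and $\psi_l$ has total exponent $p_l$. Therefore

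$$\prod_{i=1}^rW_i^{\,p_i-p_{i-1}}=\Lambda_{r-1}\exp\Big(\tau-\sum_lc_l\Delta_l\Big). \tag{6}$$

Apply Hölder's inequality. Since every $\Delta_l$ is $\mathcal F_{r-1}$-measurable, $\Lambda$ may replace $\Lambda_{r-1}$ under the expectation. ∎

**THEOREM 4.3.** *For all finite $r$ and all $T>0$,*

$$\Gamma_r(T)\le\frac{e^T-1}{e^{(1-\lambda_r)T}-1}.$$

*Proof.* The case $r=1$ is trivial. Otherwise take $p_l=p_l(\lambda_r)$ for $l<r$. By (4), every $c_l$ equals $\lambda_r$. Subtracting 1 from both sides of Lemma 4.2 gives $\mathbb E_{\mathbb Q}[e^{(1-\lambda_r)\tau}-1]\le N$. Now $e^t-1$ is a convex function of $e^{(1-\lambda_r)t}-1$ that vanishes at 0, so their ratio on $(0,T]$ is largest at $t=T$. ∎

### 4.3 The Exact Order

In this subsection and in Section 5, implicit constants depend only on $r$. Write $\lambda=\lambda_r$ and $p_l=p_l(\lambda)$ for $l<r$. For $v\in\mathbb R^r$, define

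$$J(v)=\sum_{l<r}\big(2\sqrt2\,v_lv_{l+1}-2v_l^2\big).$$

Expanding the squares and using (4) shows that

$$J(v)=\lambda|v|^2-\sum_{l<r}p_l\big(v_{l+1}-\sqrt2\,v_l/p_l\big)^2. \tag{7}$$

Let $u$ be the positive unit vector with $u_{l+1}=\sqrt2\,u_l/p_l$, so that $J(u)=\lambda$.

**THEOREM 4.4.** *For fixed $r\ge2$, $\Gamma_r(T)=\Theta\big((e^T/\sqrt T)^{\lambda_r}\big)$ as $T\to\infty$.*

*Proof.* Let $T$ be large and put $h=e^T/\sqrt T$.

*Step 1: every schedule satisfies $A+1=O(h^\lambda)(N+1)$.* Fix $\lambda'\in(\lambda_{r-1},\lambda)$ and $\varepsilon>0$ with $\lambda'+2\varepsilon/\lambda'<\lambda$. Let $G=\{\Delta_{r-1}\ge\varepsilon T\}\in\mathcal F_{r-2}$.

Apply Lemma 4.2 with the weights $p_l(\lambda')$ for $l\le r-2$, followed by $\lambda'$ and 1. These increase by Lemma 4.1. Then $c_l=\lambda'$ for $l\ne r-1$, and $c_{r-1}\le\lambda'+2/\lambda'$. Hence

$$\mathbb E[\Lambda e^\tau;G^c]\le e^{(\lambda'+2\varepsilon/\lambda')T}\,\mathbb Ee^\tau=O(h^\lambda)\,\mathbb Ee^\tau .$$

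On $G$ we use the weights of Theorem 4.3. Dividing (6) by $W_r^{1-\lambda}=e^{(1-\lambda)\tau}$ gives $\Lambda_{r-1}=(H\psi)^\lambda$, where

$$\psi=\psi_{r-1},\qquad H=\prod_{i<r}(W_i/\psi)^{(p_i-p_{i-1})/\lambda}.$$

The variable $H$ is $\mathcal F_{r-2}$-measurable, and $\mathbb EH\le\mathbb Ee^\tau$ by Hölder's inequality.

Condition on $\mathcal F_{r-2}$ and tilt the measure by $\psi$. Then $\log(H\psi)$ is normal with variance $4\Delta_{r-1}/\lambda^2$, so on $G$ its density is at most $(\varepsilon T)^{-1/2}$. Thus, on $G$,

$$\mathbb E\big[(H\psi)^\lambda;H\psi>h\mid\mathcal F_{r-2}\big]\le\frac H{\sqrt{\varepsilon T}}\int_{\log h}^\infty e^{(\lambda-1)y}\,dy=\frac{Hh^{\lambda-1}}{(1-\lambda)\sqrt{\varepsilon T}}.$$

Split according to whether $H\psi\le h$, and use $e^\tau\le e^T$ when it is not. This gives

$$\mathbb E[\Lambda e^\tau;G]\le h^\lambda\,\mathbb Ee^\tau+\frac{h^\lambda\,\mathbb EH}{(1-\lambda)\sqrt\varepsilon}=O(h^\lambda)\,\mathbb Ee^\tau .$$

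*Step 2: every schedule satisfies $A=O(h^\lambda)N$.* By conditioning on $\mathcal F_0$, assume that $\Delta_1$ is a constant $\delta$. If $\delta\ge1$, then $N\ge1$ and Step 1 suffices. If $\delta=0$, the schedule has only $r-1$ stages and Theorem 4.3 suffices.

Let $0<\delta<1$, and let $A',N'$ be the values of the remaining $r-1$ stages given $\mathcal F_1$. Then

$$A=e^\delta-1+e^\delta\,\mathbb E[\Lambda_1A'],\qquad N=e^\delta-1+e^\delta\,\mathbb EN',$$

and $0\le A'\le\min\{\Gamma_{r-1}(T)N',e^T\}$. Put $a=2+\sqrt{2T}$. On $\{B_1\le a\}$ we have $\Lambda_1\le e^{2a}$. For $T\ge1$, the Gaussian tail bound gives

$$\mathbb E[\Lambda_1;B_1>a]=\mathbb Q(B_1>a)\le e^{-T/\delta}\le\delta e^{-T}.$$

Since $\delta\le N$, it follows that $A\le(1+e+e^{2a}\Gamma_{r-1}(T))N$. By Theorem 4.3, this factor is at most $e^{\lambda_{r-1}T+O(\sqrt T)}=o(h^\lambda)$.

*Step 3: a matching schedule.* Stage $l$, if it is run, has length $\Delta_l=v_l^2$. Once the schedule stops, all later stages have length 0. Start with $v_1=u_1\sqrt T$.

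- After a stage $l\le r-2$, set $v_{l+1}=\xi_l/\sqrt2$. Continue only if $0\le v_{l+1}-u_{l+1}\sqrt T\le1$.
- After stage $r-1$, set $v_r=\sqrt{T-\tau_{r-1}}$. Continue only if $\xi_{r-1}\ge\theta$, where $\theta=(2v_r^2-\log T)^{1/2}$.

Let $E_l$ be the event that stage $l$ is run. On $E_{r-1}$ we have $|v|^2=T$ and $v=u\sqrt T+O(1)$.

For $l\le r-2$, the conditional density of $v_{l+1}$ is $\pi^{-1/2}e^{-v_{l+1}^2}$. The last test is passed with conditional probability $\Theta(e^{-\theta^2/2}/\theta)=\Theta(e^{-v_r^2})$. Integrating over the unit windows gives

$$\mathbb E[e^{\tau_l};E_l]=\Theta(e^{v_1^2})\qquad(1\le l\le r).$$

In particular, $N=O(e^{v_1^2})$.

On $E_r$,

$$\log\Lambda_{r-1}=\sum_{l<r}(2v_l\xi_l-2v_l^2)\ge J(v)-2v_{r-1}(\sqrt2\,v_r-\theta).$$

By (7), $J(v)=\lambda T-O(1)$. Since $v_{r-1}/v_r=\lambda/\sqrt2+O(T^{-1/2})$,

$$2v_{r-1}(\sqrt2\,v_r-\theta)=\frac{2v_{r-1}\log T}{\sqrt2\,v_r+\theta}=\frac\lambda2\log T+O(1).$$

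So $\Lambda_{r-1}=\Omega(h^\lambda)$ on $E_r$. Hence $A+1\ge\mathbb E[\Lambda_{r-1}e^\tau;E_r]=\Omega(h^\lambda e^{v_1^2})$, and $A/N=\Omega(h^\lambda)$. ∎

### 4.4 The Number of Stages

About $\log_2\sigma^2$ stages are necessary and sufficient for the gap to reach its full order.

**COROLLARY 4.5.** *Let $r$ depend on $T\to\infty$. Then $\Gamma_r(T)=\Omega(e^T)$ if and only if $2^r=\Omega(T)$.*

*Proof.* Theorem 4.3 and (5) give $\Gamma_r(T)\le e^T/(e^{T/2^{r+1}}-1)$, which proves necessity.

Suppose $2^r\ge cT$. Let $t_{k+1}=2t_k-3t_k^{2/3}$, where $t_1\ge\max(64,4/c)$ is a constant. Then $t_{k+1}\ge5t_k/4$. For $t_1$ large enough, this implies $\sum_ke^{-t_k^{1/3}/2}\le1/2$ and $\prod_k(1-\frac32t_k^{-1/3})\ge1/2$. The latter gives $t_r\ge2^{r-2}t_1\ge T$.

Take $\tau_k=\min(t_k,T)$, and stop as soon as $B_k<2t_k-t_k^{2/3}$ or $\tau_k=T$. Under $\mathbb Q$, the Gaussian tail bound shows that $\tau=T$ with probability at least $1/2$. So $A\ge(e^T-1)/2$. Under the original measure, stage $k+1$ is run with probability at most $\exp(-2t_k+2t_k^{2/3})$. So $N\le e^{t_1}+\sum_ke^{-t_k^{2/3}}=O(1)$. ∎

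This compares worst cases. On an individual instance, a bounded number of stages can miss the whole benefit.

**PROPOSITION 4.6.** *For all finite $r$ and all $T>0$, $\sup U^{(\infty)}/U^{(r)}=\Gamma_\infty(T)$.*

*Proof.* The upper bound follows from $U^{(r)}\ge U^{(1)}$. For the lower bound, take $m$ independent copies of an instance and require them to be explored in order. Strict adaptivity earns at least $mU^{(\infty)}$.

Under an $r$-stage policy, the block containing the first action of a copy is chosen independently of that copy's field. If this block covers the whole copy, the conditional expected reward there is at most $U^{(1)}$. Otherwise it is at most $\sum_x\operatorname{var}Y_x$, and this happens for at most $r-1$ copies. The total is at most $mU^{(1)}+(r-1)\sum_x\operatorname{var}Y_x$. Let $m\to\infty$. ∎

## 5. STATIONARY FIELDS

The exponents $\lambda_r$ do not depend on unreachable cells or on large sampling budgets.

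**THEOREM 5.1.** *Fix $r\ge2$. For all large $T$, there are a block length $j=O(T^4)$ and a stationary centered GP of variance $T$ on a finite cycle of cells with the following property. For one robot that may sample any cell at each of $n=rj$ steps, some $j$-MASP policy satisfies*

$$U(\pi)\ge T^{-O(1)}e^{\lambda_rT}\,U^{(1)}.$$

The field is hierarchical, like Derrida's generalized random energy model [7]. Each level is compressed into few random frequencies, as in [2]. We use two standard facts. The Sudakov–Fernique inequality [1] says that $\mathbb E\max g\ge\mathbb E\max g'$ for centered Gaussian vectors with $\mathbb E(g_y-g_z)^2\ge\mathbb E(g'_y-g'_z)^2$ for all $y,z$. The maximum of $m$ independent standard normals has mean $\sqrt{2\log m}-O(\log\log m/\sqrt{\log m})$.

*Proof.* Put $v=u\sqrt T$, $\tau_l=\sum_{i\le l}v_i^2$, $d=\lceil4T^3\rceil$, and $j=d\lceil T\rceil>2d$. For $l<r$, let $K_l=\lceil e^{v_{l+1}^2}\rceil+1$ and $m_l=jK_l$.

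*Frequencies.* For each level $l<r$, define unit vectors in $\mathbb R^{2d}$ by

$$\phi_l(y)=d^{-1/2}\Big(\cos\frac{2\pi f_ay}{m_l},\ \sin\frac{2\pi f_ay}{m_l}\Big)_{a=1}^d,\qquad f_a=a+jk_a,$$

where the $k_a$ are independent and uniform modulo $K_l$. The inner product $\langle\phi_l(y),\phi_l(z)\rangle$ is a function $\rho_l(y-z)$. For $0<|y-z|<K_l$, it is an average of $d$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $1/T$ with probability at most $e^{-2T}$. Since $K_l\le e^T+2$, we can fix the $k_a$ so that

$$\langle\phi_l(y),\phi_l(z)\rangle\le1/T\qquad(1\le y<z<K_l). \tag{8}$$

At multiples of $K_l$, the $k_a$ drop out. Since $j>2d$, Fourier orthogonality gives

$$\sum_{i=0}^{j-1}\phi_l(iK_l)=0,\qquad\sum_{i=0}^{j-1}\phi_l(iK_l)\phi_l(iK_l)^\top=\frac j{2d}I. \tag{9}$$

*The field.* Let $S_0=1$, $S_l=m_1\cdots m_l$, and $\mathcal X=\mathbb Z/S_{r-1}\mathbb Z$. Write $x=\sum_{l<r}x_lS_{l-1}$ with digits $0\le x_l<m_l$. Set

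$$Z_x=\sum_{l<r}v_l\,\langle\phi_l(x_l),\omega_{x_1\dots x_{l-1}}\rangle+v_r\zeta_x .$$

The vectors $\omega\in\mathbb R^{2d}$, indexed by digit strings, and the scalars $\zeta_x$ are all independent and standard Gaussian. Level $l<r$ contributes $v_l^2\rho_l((x-x')/S_{l-1})$ to $\operatorname{cov}(Z_x,Z_{x'})$ if $S_{l-1}$ divides $x-x'$, and 0 otherwise. So $Z$ is stationary with variance $T$.

*Non-adaptive plans.* Fix a plan. Suppose that the longest initial digit string that $x$ shares with a sampled cell has length $k$. The terms of $Z_x$ beyond level $k+1$ are then independent of the data, so $s_x\le\tau_{k+1}$. The number of such cells is at most

$$n\prod_{l=k+1}^{r-1}m_l\le n(3j)^re^{T-\tau_{k+1}}.$$

Summing (2) over $0\le k<r$ gives

$$U^{(1)}\le rn(3j)^re^{2T}. \tag{10}$$

*An adaptive policy.* The policy selects a cell $x^*$ one digit at a time, with $1\le x_l^*<K_l$. At stage $l<r$, it samples the $j$ cells

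$$(x_1^*,\dots,x_{l-1}^*,iK_l,0,\dots,0),\qquad0\le i<j.$$

No cell sampled earlier begins with $x_1^*\dots x_{l-1}^*$. Hence $\omega=\omega_{x_1^*\dots x_{l-1}^*}$ and all variables below it in the hierarchy are independent of the earlier data. The observations have the form

$$O_i=c+v_l\langle\phi_l(iK_l),\omega\rangle+e_i ,$$

where $c$ does not depend on $i$, and the $e_i\sim\mathcal N(0,T-\tau_l)$ are independent of each other and of $\omega$. By (9),

$$\hat\omega=\frac{2d}{jv_l}\sum_iO_i\,\phi_l(iK_l)$$

equals $\omega$ plus independent $\mathcal N(0,\nu I)$ noise, with $\nu=2d(T-\tau_l)/(jv_l^2)=O(1/T)$.

Let $x_l^*$ maximize $\langle\phi_l(y),\hat\omega\rangle$ over $1\le y<K_l$. We have $\mathbb E[\omega\mid\hat\omega]=\hat\omega/(1+\nu)$. By (8), the variables $\langle\phi_l(y),\omega\rangle$ can be compared with independent normals of variance $1-1/T$. The two facts above then give

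$$\mathbb E\langle\phi_l(x_l^*),\omega\rangle=\frac{\mathbb E\max_y\langle\phi_l(y),\omega\rangle}{\sqrt{1+\nu}}\ge\sqrt2\,v_{l+1}-O\Big(\frac{\log T}{\sqrt T}\Big).$$

Stage $r$ samples $x^*$ and any $j-1$ other cells. The variable $\zeta_{x^*}$ is independent of the other terms of $Z_{x^*}$. Jensen's inequality and $J(v)=\lambda T$ therefore give

$$\mathbb EY_{x^*}^2\ge\exp\Big(2v_r^2+2\sqrt2\sum_{l<r}v_lv_{l+1}-O(\log T)\Big)=T^{-O(1)}e^{(2+\lambda)T}.$$

Since $Y_{x^*}$ is observed,

$$U(\pi)\ge\mathbb E(Y_{x^*}-e^{T/2})^2\ge\tfrac12\mathbb EY_{x^*}^2-e^T.$$

Comparison with (10) completes the proof. ∎

## 6. CONCLUSIONS

For a known $\ell$GP, the worst-case benefit of adaptivity in variance reduction is a function of the log-variance and the number of stages. We have characterized this function exactly through a stopping problem. For large log-variance, we have found its asymptotic value under strict adaptivity and its order for each fixed number of stages.

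The upper bounds can be evaluated before any planning is done. By (3), no adaptive strategy improves on the best fixed paths by more than 22% when $\sigma=0.1$. When $\sigma=2$, the largest possible factor lies between 53 and 116.

The lower bounds use constructed covariances, and the stationary one oscillates rapidly. We have not determined the gap for a prescribed smooth kernel with nearest-neighbor motion. Our upper bounds hold there, but they may not be attained.
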